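\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EQ}{\textsc{Equi}}
\newcommand{\EE}{\textsc{Equi}\ensuremath{\circ}\textsc{Equi}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\MS}{\operatorname{\mathsf{Makespan}}}
\newcommand{\SFT}{\operatorname{\mathsf{Setflowtime}}}
\newcommand{\schO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Non-Clairvoyant Batch Sets Scheduling:\\ Sorting Twice Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler that shares a parallel machine among several users seldom knows how
long their jobs are or how well they parallelize. We consider sets of jobs, all
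released at time $0$, in which each job goes through hidden phases with
non-decreasing sublinear speed-up functions. The objective is the
\emph{setflowtime}, the sum of the completion times of the sets. The main theorem
of Robert and Schabanel (2006) states that \EE, which shares the processors equally
among the sets and then equally within each set, is
$(2+\sqrt3+o(1))\frac{\ln n}{\ln\ln n}$-competitive, where $n$ is the largest
number of jobs in a set. We give a direct proof of about one page. It sorts the
jobs of each set, then sorts the sets, and it needs neither a transformation of the
instance nor any earlier result. It also lowers the ratio to
$(1+o(1))\frac{\ln n}{\ln\ln n}$. A separate short argument shows that the leading
constant $1$ is optimal, even for randomized algorithms. That argument also recovers
the lower bounds of Robert and Schabanel for algorithms that are given
$o(\frac{\ln n}{\ln\ln n})$ times more processors than the optimum.
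\end{abstract}

\section{Introduction}

Processors usually have to be allotted to jobs about which little is known.
Motwani, Phillips and Torng~\cite{MPT} modeled this situation with
\emph{non-clairvoyant} algorithms, which discover the size of a job only by
finishing it. Edmonds, Chinn, Brecht and Deng~\cite{ECBD} hid the parallelism as
well: in their model a job is a sequence of phases, each with its own non-decreasing
sublinear speed-up function. They proved that equal sharing, \EQ, is
$(2+\sqrt3)$-competitive for the sum of completion times when all jobs are released
together. Edmonds~\cite{Edmonds} treated arbitrary release times, with extra
resources, by reducing general phases to sequential and fully parallel ones. Robert
and Schabanel introduced sets of jobs and the setflowtime in their work on data
broadcast~\cite{RSbroadcast}. In~\cite{RS}, the work closest to ours, they gave the
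ratio $(2+\sqrt3+o(1))\frac{\ln n}{\ln\ln n}$ for the two-level strategy \EE\ on sets
of at most $n$ jobs released at time $0$, and a lower bound of the same order. Sun,
Hsu and Cao~\cite{SHC} later studied schedulers that use feedback from the execution
to divide the processors within a set. Lindermayr, Liu and Megow~\cite{LLM} obtained
a tight $O(\log n)$ ratio for groups of jobs by dual fitting, in a different model
where the processing rates lie in a known polytope. We know of no other proof of the
theorem of~\cite{RS}.

The analysis in~\cite{RS} passes through four auxiliary instances. It replaces all
phases by sequential or fully parallel ones, moves the parallel work to the front,
contracts each set to a single job, and moves the parallel work to the front again.
It then invokes the $(2+\sqrt3)$ theorem of~\cite{ECBD}.

In this paper, we compare \EE\ with an arbitrary schedule on the original instance.
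There are three steps. A job that keeps a given amount of processors finishes within
a time that depends on only two numbers (Lemma~\ref{lem:job}). Sorting the jobs
extends this bound to a set (Lemma~\ref{lem:set}). Sorting the sets extends it to the
whole collection (Proposition~\ref{prop:EE}). These three statements are the entire
proof of the upper bound, and they give the leading constant $1$ in place of
$2+\sqrt3$ (Theorem~\ref{thm:EE}). For the lower bounds, one argument handles
deterministic and randomized algorithms together, and shows that this constant cannot
be improved (Theorem~\ref{thm:EQ}).

Several ingredients are borrowed, although everything we use is proved below.
Lemma~\ref{lem:job} is a version of Brent's bound~\cite{Brent} for speed-up functions,
and its case distinction is the one behind the reductions of~\cite{Edmonds,RS}. The
idea of tracking a geometric decrease in the number of uncompleted jobs comes
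from~\cite{RS}; we combine it with Cauchy condensation.
Inequality~\eqref{eq:squash} is the classical squashed area bound (see~\cite{ECBD}).
Our comparison of the sorted completion times with a compressed copy of themselves
resembles the histogram argument of Feige, Lov\'asz and Tetali~\cite{FLT}. The lower
bound applies Yao's averaging principle~\cite{Yao} to a random variant
of~\cite[Example~1]{RS}.

\smallskip
Section~\ref{sec:model} gives the definitions and states the results.
Section~\ref{sec:job} deals with one job, Section~\ref{sec:single} with one set, and
Section~\ref{sec:sets} with a collection of sets.

\section{Batch sets scheduling without clairvoyance}
\label{sec:model}

\paragraph{The problem.}
An instance consists of $m$ disjoint sets $S_1,\ldots,S_m$, each of at most $n$ jobs,
all released at time $0$. A job is a finite sequence of \emph{phases}. Each phase has
an amount of work $w>0$ and a \emph{speed-up function} $\Gamma\geq0$. A
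\emph{schedule} on $p$ processors allots to each job a non-negative real amount of
processors, piecewise constant in time, with total at most $p$ at all times. A job
that holds $\rho$ processors performs the work of its current phase at rate
$\Gamma(\rho)$. The schedule is \emph{valid} if every job completes, and we consider
only instances that have a valid schedule. The completion time $c_i$ of $S_i$ is that
of its last job, and the \emph{setflowtime} is $\sum_i c_i$. For $m=1$ this is the
\emph{makespan}. We write $\OPT$ for the infimum of the setflowtime over all valid
schedules on $p$ processors.

\paragraph{Speed-up functions.}
Every $\Gamma$ is assumed \emph{non-decreasing} and \emph{sublinear}; the latter
means that $\Gamma(\rho)/\rho$ is non-increasing for $\rho>0$. Replacing
$\Gamma(\rho)$ by $\Gamma(p\rho)$ preserves both properties, so we take $p=1$
throughout. Two special kinds of phase appear in the lower bound: \emph{fully
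parallel} phases, with $\Gamma(\rho)=\rho$, and \emph{sequential} phases, with
$\Gamma(\rho)=1$ for all $\rho\geq0$.

\paragraph{Non-clairvoyant scheduling.}
A \emph{non-clairvoyant} algorithm knows which jobs belong to which set and observes
each completion when it occurs. It receives no other information. It is
\emph{$s$-speed $c$-competitive} if, using $s$ processors, it achieves setflowtime at
most $c\cdot\OPT$ on every instance, where $\OPT$ still refers to one processor. For
$s=1$ we just say \emph{$c$-competitive}. For a randomized algorithm the bound applies
to the expected setflowtime on each fixed instance.

\medskip
The following theorems contain Theorems~1 and~2 of~\cite{RS}. They follow from
Propositions~\ref{prop:EQ}, \ref{prop:lower} and~\ref{prop:EE}. All asymptotics are
for $n\to\infty$ and are uniform in $m$ and in the jobs.

\begin{theorem}[Makespan minimization]
\label{thm:EQ}
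\EQ\ is $(1+o(1))\frac{\ln n}{\ln\ln n}$-competitive for the makespan of $n$ jobs
released at time $0$. Conversely, let a deterministic or randomized non-clairvoyant
algorithm be $s$-speed $c$-competitive for this problem. If $s$ is constant, then
$c\geq(1-o(1))\frac{\ln n}{\ln\ln n}$. If $s=o(\frac{\ln n}{\ln\ln n})$, then
$c>\frac{\ln n}{2\ln\ln n}$ for all large enough $n$.
\end{theorem}

\begin{theorem}[Main result]
\label{thm:EE}
\EE\ is $(1+o(1))\frac{\ln n}{\ln\ln n}$-competitive for the setflowtime of any
number of sets of at most $n$ jobs each, all released at time $0$. The lower bounds of
Theorem~\ref{thm:EQ} apply to this problem too.
\end{theorem}

\section{A job reduces to two numbers}
\label{sec:job}

Fix any valid schedule $\schO$ on one processor. The \emph{area} of a job is the
integral, up to its completion, of the amount of processors that $\schO$ gives to it.
The area and the completion time in $\schO$ are all that we need to know about a job.

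\begin{lemma}[One job]
\label{lem:job}
Consider a job of area $a$ that $\schO$ completes by time $c^*$. Suppose that another
schedule gives it at least $\rho>0$ processors from time $t$ until it completes. Then
it completes in that schedule by time $t+c^*+a/\rho$.
\end{lemma}

\begin{proof}
Every speed-up function satisfies $\Gamma(x)\leq(1+x/\rho)\,\Gamma(\rho)$ for all
$x\geq0$, by monotonicity if $x\leq\rho$ and by sublinearity if $x>\rho$. Let $x(u)$
be the amount of processors that the job holds at time $u$ in $\schO$. A phase of work
$w$ that $\schO$ executes during an interval $I$ therefore satisfies
\[
w=\int_I\Gamma(x(u))\,du\leq\Gamma(\rho)\int_I\Bigl(1+\frac{x(u)}{\rho}\Bigr)du .
\]
With at least $\rho$ processors, this phase takes time at most
$w/\Gamma(\rho)\leq\int_I(1+x(u)/\rho)\,du$. These bounds add up, over all phases, to
at most $c^*+a/\rho$.
\end{proof}

\section{The case of one set}
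\label{sec:single}

\subsection{The \EQ\ algorithm}

\EQ\ divides the available processors equally among the uncompleted jobs. Jobs of
small area finish quickly by Lemma~\ref{lem:job}, and their departure raises the
share of the others. We follow this process in rounds, each of which divides an upper
bound on the number of uncompleted jobs by an integer $b$.

\subsection{Makespan of \EQ}

The next lemma allows the amount of processors given to the set to vary, so that it
can be reused in Section~\ref{sec:sets}.

\begin{lemma}[One set]
\label{lem:set}
Let $b\geq2$ be an integer. Consider a set of at most $n$ jobs, of total area $A$,
that $\schO$ completes at time $c^*$. Suppose that, from time $t$ until the set
completes, another schedule gives it at least $\sigma>0$ processors and divides them
equally among its uncompleted jobs. Then the set completes in that schedule by time
\[
t+(1+\log_b n)\,c^*+2bA/\sigma .
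\]
\end{lemma}

\begin{proof}
Number the jobs so that their areas satisfy $a_1\geq a_2\geq\cdots$. Let
$R=\{1,b,\ldots,b^H\}$ consist of the powers of $b$ not exceeding the size of the set.

Take $r\in R$, and suppose that fewer than $br$ jobs are uncompleted at some time
$u\geq t$. From then on, each of them holds at least $\sigma/(br)$ processors. By
Lemma~\ref{lem:job}, all jobs of index at least $r$ are completed by time
$u+c^*+br\,a_r/\sigma$. At that time fewer than $r$ jobs are uncompleted.

At time $t$ there are fewer than $b^{H+1}$ jobs. Applying the previous paragraph to
$r=b^H,\ldots,b,1$ in turn, we find that no job is left at time
\[
t+(H+1)\,c^*+\frac b\sigma\sum_{r\in R}r\,a_r .
\]
Here $H\leq\log_b n$. Moreover, the blocks of indices $\{j: r/b<j\leq r\}$, for
$r\in R$, are disjoint, and the block of $r$ contains at least $r/2$ jobs, each of
area at least $a_r$. Hence $\sum_{r\in R}r\,a_r\leq2A$.
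\end{proof}

\begin{proposition}
\label{prop:EQ}
\EQ\ is $(1+o(1))\frac{\ln n}{\ln\ln n}$-competitive for the makespan of $n$ jobs
released at time $0$.
\end{proposition}

\begin{proof}
Since $\schO$ has one processor, $A\leq c^*$. Lemma~\ref{lem:set} with $t=0$ and
$\sigma=1$ bounds the makespan of \EQ\ by $(1+\log_b n+2b)\,c^*$. Take the infimum
over $\schO$, and choose $b=\lceil\ln n/(\ln\ln n)^3\rceil$, for which
$\ln b\sim\ln\ln n$.
\end{proof}

\subsection{\EQ\ is asymptotically optimal}

This subsection is not needed for the upper bound of Theorem~\ref{thm:EE}. As
in~\cite{RS}, a final sequential phase delays the moment when the algorithm learns
that the parallel work of a job is done. We hide one long job among random ones. To
serve the long job quickly, the algorithm must also serve every job that it cannot
yet tell apart from it.

\begin{proposition}[Lower bound]
\label{prop:lower}
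Let $n\geq16$, $s\geq1$ and $d=\ln n\cdot\ln\ln n$. If a deterministic or randomized
non-clairvoyant algorithm is $s$-speed $c$-competitive for the makespan of $n$ jobs
released at time $0$, then
\[
c\geq\frac{\ln n}{\bigl(1+\frac2{\ln\ln n}\bigr)\bigl(1+\ln(sd)\bigr)} .
\]
\end{proposition}

\begin{proof}
Let $D=nd$. Draw independent integers $w_1,\ldots,w_n\in\{1,\ldots,n\}$ with
$\Pr[w_j\geq k]=1/k$ for $1\leq k\leq n$. Then $\E w_j\leq1+\ln n$, and
$\Pr[w_j>x]\geq1/(1+x)$ for every real $0\leq x<n$. In the instance $S$, job $j$ has a
fully parallel phase of work $w_j$ followed by a sequential phase of work $D$. The
instance $S^{(j)}$ is obtained from $S$ by replacing $w_j$ with $n$.

Doing all the parallel work first shows that each of these $n+1$ instances has
$\OPT\leq D+n+\sum_k w_k$. So the expected makespan of the algorithm on each of them
is at most $cB$, where $B=D+n(2+\ln n)$. We run the algorithm on all of them with the
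same random bits, drawn independently of the $w_j$.

\smallskip\noindent\emph{The long job.}
In the run on $S^{(j)}$, let $x_j(h)$ be the processor time received by job $j$ during
$[0,hD]$, for $h=0,1,\ldots$ Let $\tau_j$ be the first $h$ with $x_j(h)\geq n$. The job
is still in its parallel phase at time $(\tau_j-1)D$, so it completes after
$\tau_jD$. Thus $\E\tau_j\leq cB/D$. For $h<\tau_j$ put
\[
z_{j,h}=\frac{x_j(h+1)-x_j(h)}{1+x_j(h)},
\qquad\text{so that}\qquad
\prod_{h<\tau_j}(1+z_{j,h})=1+x_j(\tau_j)>n .
\]
Since $sd\geq1$, we have $1+z\leq sd\,e^{z/(sd)}$ for all $z\geq0$. Taking logarithms
gives
\begin{equation}
\label{eq:growth}
\ln n\leq\tau_j\ln(sd)+\frac1{sd}\sum_{h<\tau_j}z_{j,h} .
\end{equation}

\smallskip\noindent\emph{The cost of serving it.}
As $w_j\leq n$ and the algorithm is non-clairvoyant, its runs on $S$ and $S^{(j)}$
coincide until job $j$ completes in $S$. If $w_j>x_j(h)$, this does not happen before
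time $(h+1)D$, because the sequential phase has not started at time $hD$. In that case
job $j$ receives processor time $x_j(h+1)-x_j(h)$ during $[hD,(h+1)D]$ in the run on
$S$ too. Writing $M$ for the makespan of that run, we obtain
\[
\sum_{j=1}^n\sum_{h<\tau_j}\mathbf 1[w_j>x_j(h)]\,\bigl(x_j(h+1)-x_j(h)\bigr)\leq sM .
\]
The run on $S^{(j)}$ is independent of $w_j$. Conditionally on this run, the indicator
has expectation at least $1/(1+x_j(h))$. Hence
$\E\sum_j\sum_{h<\tau_j}z_{j,h}\leq s\,\E M\leq scB$.

\smallskip
Now take expectations in~\eqref{eq:growth} and average over $j$:
\[
\ln n\leq\frac{cB}{D}\ln(sd)+\frac{scB}{n\,sd}=\frac{cB}{D}\bigl(1+\ln(sd)\bigr).
\]
The claim follows because $B/D=1+(2+\ln n)/d\leq1+2/\ln\ln n$.
\end{proof}

To deduce the lower bounds of Theorem~\ref{thm:EQ}, we may assume $s\geq1$, since an
algorithm can leave processors idle. For constant $s$, the denominator in
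Proposition~\ref{prop:lower} is $(1+o(1))\ln\ln n$. For
$s=o(\frac{\ln n}{\ln\ln n})$ we have $sd=o(\ln^2n)$, so $1+\ln(sd)=2\ln\ln n-g(n)$
with $g(n)\to\infty$. For large $n$ the denominator is then at most
$2\ln\ln n+4-g(n)<2\ln\ln n$. The same bounds hold for the setflowtime, of which the
makespan is the case $m=1$.

\section{Scheduling a batch of sets}
\label{sec:sets}

\subsection{The \EE\ algorithm}

When $N$ sets are uncompleted, \EE\ gives $1/N$ processors to each of them, and each
set divides its share equally among its uncompleted jobs. We apply
Lemma~\ref{lem:set} to each set, starting from a well-chosen time. If a set is the
$i$-th from last to complete in $\schO$, we wait until \EE\ has fewer than $\lambda i$
sets left. From then on the share of the set is large enough, and all these waiting
times together amount to at most a fraction $1/\lambda$ of the cost of \EE.

\subsection{Setflowtime of \EE}

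\begin{proposition}
\label{prop:EE}
For all integers $b,\lambda\geq2$, on sets of at most $n$ jobs released at time $0$,
\[
\SFT(\text{\EE})\leq\frac{\lambda}{\lambda-1}\,\bigl(1+\log_b n+2b\lambda\bigr)\,\OPT .
\]
In particular, \EE\ is $(1+o(1))\frac{\ln n}{\ln\ln n}$-competitive.
\end{proposition}

\begin{proof}
Number the sets so that their completion times in $\schO$ satisfy
$c_1^*\geq\cdots\geq c_m^*$. Let $F^*=\sum_i c_i^*$, and let $A_i$ be the total area
of $S_i$. The sets $S_i,\ldots,S_m$ are all completed by time $c_i^*$ on one
processor, so $A_i+\cdots+A_m\leq c_i^*$. Summing over $i$ gives\footnote{This is
where the area of a set is charged once for each set that it delays. The last proof in
the arXiv version of~\cite{RS} bounds an optimal flowtime by the parallel work plus
the sequential work, without such weights. That step needs amending: $m$ fully
parallel unit jobs have total work $m$ and optimal flowtime $m(m+1)/2$.}
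\begin{equation}
\label{eq:squash}
\sum_{i=1}^m i\,A_i\leq F^* .
\end{equation}

Let $c_i$ be the completion time of $S_i$ under \EE, and let $F=\sum_i c_i$. This is
finite by Lemma~\ref{lem:job}, since every uncompleted job holds at least $1/(mn)$
processors. Let $T_1\geq\cdots\geq T_m$ be the times $c_i$ in sorted order, and put
$T_k=0$ for $k>m$. Since $\lambda T_{\lambda i}\leq
T_{\lambda(i-1)+1}+\cdots+T_{\lambda i}$, we have
\begin{equation}
\label{eq:wait}
\sum_{i=1}^m T_{\lambda i}\leq F/\lambda .
\end{equation}

From time $T_{\lambda i}$ on, fewer than $\lambda i$ sets are uncompleted, so $S_i$
holds at least $1/(\lambda i)$ processors until it completes. By Lemma~\ref{lem:set},
\[
c_i\leq T_{\lambda i}+(1+\log_b n)\,c_i^*+2b\lambda\,i\,A_i .
\]
Summing over $i$ and using \eqref{eq:squash} and~\eqref{eq:wait}, we get
\[
F\leq F/\lambda+(1+\log_b n+2b\lambda)\,F^* .
\]
Solving for $F$ and taking the infimum over $\schO$ proves the first claim.

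For the second, take $\lambda=\lceil\ln\ln n\rceil$ and
$b=\lceil\ln n/(\ln\ln n)^3\rceil$, both at least $2$ for large $n$. Then
$\frac{\lambda}{\lambda-1}\to1$, $\log_b n\sim\frac{\ln n}{\ln\ln n}$ and
$b\lambda=o(\frac{\ln n}{\ln\ln n})$.
\end{proof}

\end{document}
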